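\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EX}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
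\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\proofsketch}[1]{\par\noindent\textit{Proof sketch.} #1\par\smallskip}

\begin{document}
\title{Pruned Method of Moments Estimation and the\\ Polynomial-Time Threshold for Gaussian Mixture Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of $K$ Gaussians in $d$ dimensions can be learned in polynomial time when the components share a spherical covariance, whereas statistical query (SQ) algorithms need $d^{\Omega(K)}$ resources for general covariances. We locate the threshold between these two cases in terms of the covariance spectrum. Let $n$ bound $d$, $K$ and the inverse accuracy. To every upper bound on the eigenvalues of the component covariances, measured relative to each component's own noise level, we attach an explicit exponent $\theta$. We introduce a pruned method of moments (PMM) that learns all such mixtures in total variation in time $n^{\operatorname{poly}(\theta)}$, and in time $n^{O(\theta)}$ when the condition numbers are bounded. Means, weights, eigenvectors and noise levels are arbitrary and unknown. Conversely, for every spectrum with condition number at most $n$, SQ algorithms need $n^{\Omega(\theta)-O(1)}$ resources. In particular, polynomial time suffices for full-rank signal covariances with any power-law decay of the eigenvalues. For rank $R$ and constant signal strength, the complexity is $n^{\Theta(\log(2+R/\log n))}$. When the components have inverse-polynomial overlap, we recover all parameters at the same cost. Running times are counted in real arithmetic.
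\end{abstract}

\section{Introduction}\label{sec:intro}
Gaussian mixtures have been fitted by moments since \cite{pearson}. Polynomially many observations determine the density \cite{ashtiani}, and polynomial-time algorithms exist for each fixed number $K$ of components \cite{mv,bs}. When $K$ grows, so does the required moment order $L$, and the moment tensors have $d^L$ entries. For general covariances, \cite{dks} proved an SQ lower bound of $d^{\Omega(K)}$; see also \cite{dkpz}.

One line of work avoids the tensors numerically. The moment-matching objective was evaluated implicitly in \cite{pkk}. The diagonally-weighted generalized method of moments (DGMM) of \cite{zmxs} added statistically motivated weights and treated heteroscedastic low-rank mixtures. These methods have cheap iterations, but the objective is non-convex and the cost of reaching a good solution is not controlled.

A second line seeks worst-case guarantees. Moments were compressed one degree at a time in \cite{ll,dk}, which recently led to polynomial-time algorithms for mixtures with a common spherical covariance \cite{th} and for mixtures of linear regressions \cite{cqw}. These algorithms work with moment tensors of rank at most $K$. Components with different, non-spherical covariances do not have this structure. For them, \cite{ck} obtained time $d^{O(\log^2K+\log(1/\eps))}$, assuming uniformly well-conditioned covariances and weights at least $1/\operatorname{poly}(K)$. The subspace clustering guarantees of \cite{sec,cgkms} require separated or non-degenerate subspaces. We address the question left between these results: how close to low rank must the covariances be for polynomial-time estimation to be possible?

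\subsection{Contributions}
We answer this question for all covariance spectra with polynomially bounded condition number, the negative half holding for SQ algorithms. The answer is expressed by one number, the spectral exponent $\theta$ of Definition~\ref{def:theta}.
\begin{itemize}
\item \textbf{Algorithmic aspect.} PMM estimates the density in time $n^{\operatorname{poly}(\theta)}$, and in time $n^{O(\theta)}$ for bounded condition numbers (Theorem~\ref{thm:main}). It needs no separation, no genericity, no lower bound on the weights, and no bound on the means or noise levels.
\item \textbf{Complexity aspect.} Every spectrum admits an SQ lower bound of $n^{\Omega(\theta)-O(1)}$ (Theorem~\ref{thm:lower}). For well-conditioned covariances, this obstruction disappears if observations arrive in pairs from the same component (Theorem~\ref{thm:pairs}).
\item \textbf{Statistical aspect.} If the components are at Bhattacharyya distance at least $C\log n$, then weights, means and covariances are recovered at the same cost (Theorem~\ref{thm:param}). The means may coincide, as in subspace clustering.
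\end{itemize}

\begin{model}[Heteroscedastic Gaussian mixture with a spectral profile]\label{model}
Fix a \emph{profile} $\lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$. Observations $Y\in\R^d$ are i.i.d.\ with density
\[
p=\sum_{j=1}^K\pi_jp_j,\qquad p_j=\cN(\mu_j,\Sigma_j),\qquad \Sigma_j=\sigma_j^2I+V_jV_j^\top,
\]
where $\sigma_j>0$ and the $k$-th largest eigenvalue of $V_jV_j^\top/\sigma_j^2$ is at most $\lambda_k$. All of $\pi_j,\mu_j,\sigma_j,V_j$ are unknown and otherwise unrestricted.
\end{model}

\begin{definition}[Spectral exponent]\label{def:theta}
Put $\rho_k=\lambda_k/(1+\lambda_k)$. For $n\ge3$, let $\theta(\lambda,n)$ be the least $\theta\ge1$ such that
\begin{equation}\label{eq:theta}
\prod_{k=1}^d\frac1{1-\rho_k^{\theta}}\le n^{\theta}.
\end{equation}
\end{definition}

\begin{remark}
The numbers $\rho^\alpha=\prod_k\rho_k^{\alpha_k}$, $\alpha\in\mathbb N^d$, bound the squared canonical correlations between functions of a component's latent factors and functions of its observation. The left side of \eqref{eq:theta} equals $\sum_\alpha(\rho^\alpha)^\theta$, so at most $n^{2\theta}$ of them exceed $1/n$.

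Profiles with $\lambda_{R+1}=0$ give mixtures of probabilistic principal component analyzers \cite{tb}. The singular low-rank mixtures of \cite{zmxs} belong to Model~\ref{model} after isotropic noise of any chosen variance is added, and our results then apply to the smoothed law.
\end{remark}

\subsection{Main results}
Table~\ref{tab} specializes the results to several profiles. The first row was known for a common noise level \cite{th}. For the second and third rows, the best earlier bound we know is the quasi-polynomial one of \cite{ck}, under its additional assumptions. In these two rows, when $a<1/2$, even the Frobenius norm of $V_jV_j^\top/\sigma_j^2$ may be a power of $d$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Covariances}&\textbf{Profile}&\textbf{Complexity}\\
\midrule
Spherical&$\lambda_k=0$&$n^{O(1)}$\\
Power law&$\lambda_k=k^{-a}$&$n^{O_a(1)}$ for every $a>0$\\
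Nearly flat&$\lambda_k=d^{-a}$&$n^{O_a(1)}$ for every $a>0$\\
Rank $R$&$\lambda_k=\mathbf 1_{k\le R}$&$n^{\Theta(\log(2+R/\log n))}$\\
Rank $R$, strength $1\le\Lambda<n$&$\lambda_k=\Lambda\mathbf 1_{k\le R}$&polynomial iff $R\log(1+\Lambda)=O(\log n)$\\
\bottomrule
\end{tabular}
\caption{Consequences of Theorems~\ref{thm:main} and~\ref{thm:lower} when $d$, $K$ and $1/\eps$ are polynomial in $n$. Lower bounds are for SQ algorithms and hold up to a fixed power of $n$. The exponents are computed in Appendix~\ref{app:A}.}\label{tab}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:pmm} defines the estimator. Section~\ref{sec:results} states the guarantees and sketches the arguments. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $\ell=\log n$, and $\EX_j$ and $P_j$ for expectation and probability under component $j$. The letters $\xi,g$, with or without indices, denote independent standard Gaussian vectors. For functions, $\|\cdot\|_r$ is the $L^r$ norm under the standard Gaussian law.

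\subsection{Polynomials and Hermite moments}
The following facts can be found in \cite{janson}. Let $h_\alpha$ be the orthonormal Hermite polynomials. If $X,X'$ are jointly Gaussian, each standard, with cross-covariance $\diag(\bar\rho)$, then \emph{Mehler's formula} states that
\begin{equation}\label{eq:mehler}
\EX f(X)f(X')=\sum_\alpha\bar\rho^{\,\alpha}f_\alpha^2\qquad\text{for }f=\sum_\alpha f_\alpha h_\alpha .
\end{equation}
For polynomials of degree at most $t$, \emph{hypercontractivity} gives
\begin{equation}\label{eq:hyper}
\|f\|_r\le(r-1)^{t/2}\|f\|_2\quad(r\ge2),\qquad \|f\|_2\le3^t\|f\|_1 .
\end{equation}

We encode symmetric tensors as real polynomials $F(z)=\sum F_\alpha z^\alpha$, with the Hilbert norm $\|F\|^2=\sum\alpha!F_\alpha^2$. The map $\cH F(x)=\EX F(x+i\xi)$ satisfies $\|\cH F\|_2=\|F\|$. If $F$ is homogeneous of degree $t$, then for every real matrix $B$,
\begin{equation}\label{eq:fock}
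\EX|F(g+i\xi)|^2=2^t\|F\|^2,\qquad \|F\circ B\|\le\|B\|_\op^t\|F\| .
\end{equation}

\begin{definition}[Hermite moments]
The $t$-th Hermite moment $G_t$ of $\cN(m,I+E)$ is the homogeneous part of degree $t$ of $\exp(\ip mz+z^\top Ez/2)$. We put $G_{-1}=0$.
\end{definition}

When $\|E\|_\op<1$, the density of $\cN(m,I+E)$ relative to $\cN(0,I)$ is $\sum_t\cH G_t$.

\begin{lemma}[Moment recursion]\label{lem:rec}
For homogeneous $F,F'$ of degrees $t-1,t-2$, let $\cD_t(F,F')=(\ip mzF+(z^\top Ez)F')/t$. Then $G_t=\cD_t(G_{t-1},G_{t-2})$ and
\[
\|\cD_t(F,F')\|\le k_t\max(\|F\|,\|F'\|),\qquad k_t=1+\frac{|m|+\|E\|_F}{\sqrt t}+2\|E\|_\op .
\]
\end{lemma}

\subsection{Computational model and two subroutines}
We count exact real operations, including $\exp$, $\log$, square roots, and Gaussian and uniform draws. A symmetric eigendecomposition is charged polynomial cost. An \emph{SQ algorithm} of tolerance $\iota\le1$ \cite{kearns} sees the data only by submitting functions $f:\R^d\to[-1,1]$ and receiving $\EX f(Y)$ up to an adversarial error $\iota$.

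\begin{lemma}[Orthonormalization]\label{lem:orth}
Given $M$ polynomials of degree at most $t$ and a Gaussian law, $\operatorname{poly}(d,M,2^t,1/\delta)$ evaluations and operations yield, with probability $1-\delta$, a basis of their span whose Gram matrix lies between $(1-\delta)I$ and $I$. The same holds for homogeneous polynomials of degree $t$ in the norm $\|\cdot\|$.
\end{lemma}

\begin{lemma}[Likelihood weights]\label{lem:fit}
Let $N$ be a random nonzero positive semidefinite $M\times M$ matrix and let $0<\beta\le1/6$. With $\operatorname{poly}(M,1/\beta,\log(1/\delta))$ draws and operations one finds, with probability $1-\delta$, a matrix $A$ such that
\[
A\succeq\frac\beta MI,\qquad\Tr A=1,\qquad\EX\frac N{\ip AN}\preceq(1+6\beta)I .
\]
\end{lemma}

\section{Proposed PMM estimator}\label{sec:pmm}
Let $\kappa=2+\lambda_1$. In this section and in Lemmas~\ref{lem:screen}--\ref{lem:refine}, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend \emph{polynomially} on $\kappa$. Replacing $n$ by $n^{\kappa^{O(1)}}$, we assume that $n$ is large compared with these constants and that an error $O(1/n)$ is acceptable. We also replace $\theta$ by $\max(\theta,2)$. Both changes preserve \eqref{eq:theta}. Since $\rho_k\le e^{-1/\kappa}$, we have $\theta=O(\ell)$.

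Call component $j$ \emph{heavy} if $\pi_j\ge n^{-3}$. Call $\sigma$ a \emph{correct scale} for $j$ if $\sigma^2\le\sigma_j^2\le(1+n^{-2})\sigma^2$. The algorithm tries a list of scales. We describe it for one scale, with the data normalized so that $\sigma=1$.

\begin{definition}[Warm starts and blocks]
A pair $(c,S)$ is an \emph{$H$-start} for $j$ if $|c-\mu_j|^2+\|S-\Sigma_j\|_F^2\le H\ell$.

A \emph{block} consists of a Gaussian density $q$ and a space $\cV$ of polynomials that contains the constants. The space is given by a basis $v(x)$ with $(1-n^{-20})I\preceq\EX_q[vv^\top]\preceq I$. The block \emph{represents} $j$ if $\|f\sqrt q-\sqrt{p_j}\|_{L^2(dx)}\le n^{-20}$ for some $f\in\cV$.
\end{definition}

We always clip the eigenvalues of $S$ to $[1,2\kappa]$, which cannot increase $\|S-\Sigma_j\|_F$. In the whitened coordinates $x=S^{-1/2}(y-c)$ of an $H$-start, component $j$ becomes $\cN(m,I+E)$ with
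\begin{equation}\label{eq:white}
|m|^2+\|E\|_F^2\le H\ell,\qquad (2\kappa)^{-1}I\preceq I+E\preceq2\kappa I .
\end{equation}
Lemma~\ref{lem:rec} then gives, for its Hermite moments,
\begin{equation}\label{eq:growth}
\|G_t\|\le k_1\cdots k_t\le(1+4\kappa)^te^{2\sqrt{2H\ell t}}\le(14\kappa)^te^{2H\ell}.
\end{equation}

The estimator has four steps. The proofs choose its parameters in the order $H$, $L$, $\eta$, $M_0$, $M_*$, $\gamma_0$, each depending only on the earlier ones.

\begin{enumerate}
\item \textbf{Grow and prune the moment conditions.} From a candidate $(c,S)$ we build spaces $W_t$ of homogeneous polynomials of degree $t\le L$, intended to nearly contain $G_t$. Put $\gamma=(\ell/d)^{1/(2\theta)}$. If $\gamma>\gamma_0$, let $W_t$ contain all homogeneous polynomials of degree $t$. Otherwise put $\tau^2=1-\gamma$ and split each observation into two views,
\[
Y^\pm=Y\pm\tau\xi .
\]
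Start from $W_{-1}=\{0\}$ and $W_0=\R$. Let $F_1,\dots,F_M$ be the basis from Lemma~\ref{lem:orth}, with $\delta=\eta$, of
\[
W_t^+=\textstyle\sum_kz_kW_{t-1}+\sum_{k,k'}z_kz_{k'}W_{t-2}.
\]
With Gaussian seeds $\xi_1,\dots,\xi_{N_1}$ drawn once, define the features
\begin{equation}\label{eq:features}
\Phi_k(y)=\frac1{N_1}\sum_{l=1}^{N_1}\re F_k(Z(y,\xi_l)),\qquad Z(y,\xi)=S^{-1/2}\bigl(y-c+i(S+\tau^2I)^{1/2}\xi\bigr).
\end{equation}
Apply Lemma~\ref{lem:fit} with $\beta=1/6$ to $\Phi(Y^+)\Phi(Y^+)^\top+M_0I$, obtaining $A$, and put
\[
a(y)=\frac{M_0}{M_0+\Phi(y)^\top A\Phi(y)},\qquad\Psi=ab\,\Phi ,
\]
where $b$ is the $\{0,1\}$-valued screening rule of Lemma~\ref{lem:screen}. Let $\widehat T$ be the symmetrized sample mean of $\Psi(Y^+)\Psi(Y^-)^\top$ on fresh data. Define $W_t$ as the span of $F_u=\sum_ku_kF_k$ over the top $M_*$ eigenvectors $u$ of $\widehat T$, keeping all of them if $M\le M_*$.

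\item \textbf{Pass to square roots.} With new seeds, let $\cU$ be spanned by the polynomials $x\mapsto N_1^{-1}\sum_l\re F(x+i\xi_l)$, where $F\in W_t$ and $t\le L$. Draw one more seed $g$. With $\alpha_\pm=(1\pm\sqrt7)/8$, put
\[
x_{1,2}=\alpha_+x\pm(1-\alpha_+^2)^{1/2}g,\qquad x_{3,4}=\alpha_-x\pm(1-\alpha_-^2)^{1/2}g .
\]
Let $\cV$ be spanned by $1$ and the products $\prod_{k=1}^4u_k(x_k)$ with $u_k\in\cU$. With $x=S^{-1/2}(y-c)$ and $q=\cN(c,S)$, Lemma~\ref{lem:orth} makes this a block.

\item \textbf{Fit a density.} Given blocks $(q_k,v_k)$, apply Lemma~\ref{lem:fit} to the block-diagonal matrix $N(Y)=\bigoplus_kq_k(Y)v_k(Y)v_k(Y)^\top$, and put
\begin{equation}\label{eq:phat}
\widehat p(y)=\ip A{N(y)}.
\end{equation}
This function is positive and has integral at most one.

\item \textbf{Refine and lower the noise.} Steps 1--3 are first run on data with so much added isotropic noise that raw observations are warm starts. New warm starts are read off from $\widehat p$ as in Lemma~\ref{lem:refine}. The added variance is then halved, and the steps are repeated until no added noise remains.
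\end{enumerate}

Several ingredients have precedents. Compression degree by degree comes from \cite{ll,dk}. Gaussian splitting and analytic continuation in a scale parameter are used for location mixtures in \cite{th}. Fitting squares of polynomials that approximate $\sqrt{p_j/q}$ is due to \cite{ck}, who use all polynomials of a given degree. Carrying warm starts through decreasing noise levels appears in \cite{gkl}, and the weight $a$ is a soft form of the outlier removal of \cite{dv}.

Three points take us beyond moment tensors of low rank. First, pruning needs only that $\widehat T$ is nearly positive semidefinite and has few large eigenvalues, and \eqref{eq:theta} counts these eigenvalues. Second, the square root of a Gaussian likelihood ratio is a multiple of a product of four of its values, which turns linear moment information into a nonnegative model. Third, the refinement for one component does not require the other components to be represented, so errors do not accumulate over the noise levels.

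\section{Statistical properties and computational complexity}\label{sec:results}
In the four theorems below, $C$ denotes an absolute constant.

\begin{theorem}[Density estimation]\label{thm:main}
Let $n\ge\max(3,d,K,1/\eps)$, $\theta=\theta(\lambda,n)$ and $\kappa=2+\lambda_1$. Given $\lambda$, $n$ and observations from Model~\ref{model}, there is an algorithm that uses at most
\[
n^{\theta\min(\kappa,\,2\theta)^C}
\]
observations and operations and, with probability at least $0.9$, returns $\widehat p\ge0$ with $\int|\widehat p-p|\le\eps$. Within the same cost one can evaluate $\widehat p$ and draw from a law within total variation distance $\eps$ of $p$.
\end{theorem}
\proofsketch{Lemmas~\ref{lem:screen}--\ref{lem:refine} give the exponent $\theta\kappa^C$. For large $\kappa$, a quadrature rule discretizes the strong latent factors. This yields a statistically indistinguishable mixture with more components and $\lambda_1\le\theta$.}

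\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $n\ge\max(3,d,1+\lambda_1)$ and $\theta=\theta(\lambda,n)$. Suppose an SQ algorithm makes $Q$ queries of tolerance $\iota$ and learns every mixture in Model~\ref{model} with $K\le n^2$ to total variation distance $n^{-C}$, with probability $2/3$. Then
\[
Q/\iota^2\ge n^{\theta/50-1}/24 .
\]
This holds even if $\sigma_j=1$ for all $j$ and the components share one unknown covariance.
\end{theorem}
\proofsketch{We use the hidden-direction mixtures of \cite{dks}, with a prior on the direction adapted to $\lambda$. If many eigenvalues contribute to \eqref{eq:theta}, the prior is uniform on a sphere. Otherwise it is an anisotropic Gaussian perturbation of the first coordinate axis.}

Since $\theta(\lambda,n^C)\le\theta(\lambda,n)$, the two theorems apply to the same problems. Along a sequence of profiles with $1+\lambda_1\le n$, bounded $\theta$ gives a polynomial-time algorithm, and unbounded $\theta$ rules out polynomial SQ algorithms. For bounded $\lambda_1$, the two exponents agree up to constants.

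\begin{theorem}[Parameter estimation]\label{thm:param}
In the setting of Theorem~\ref{thm:main}, assume also that $\lambda_1\le n$, that $\pi_j\ge1/n$ for all $j$, and that $\int\sqrt{p_ip_j}\le n^{-C}$ for $i\ne j$. At a cost of the same form one finds, with probability $0.8$, estimates such that, after relabeling, for all $j$,
\[
|\widehat\pi_j/\pi_j-1|+|\Sigma_j^{-1/2}(\widehat\mu_j-\mu_j)|+\|\Sigma_j^{-1/2}\widehat\Sigma_j\Sigma_j^{-1/2}-I\|_F\le1/n .
\]
\end{theorem}

\begin{theorem}[Paired observations]\label{thm:pairs}
Suppose each observation is a pair of independent draws from the same hidden component, and each $\Sigma_j$ has condition number at most $\kappa$, where $\kappa\ge2$. Then the conclusion of Theorem~\ref{thm:main} holds at cost $n^{\kappa^C}$, with no further condition on the spectra.
\end{theorem}

The next four lemmas analyze the steps of PMM. In each, $j$ is heavy and $\sigma=1$ is a correct scale for it. In the first three, $(c,S)$ is an $H$-start for $j$ with $1\le H=O(1)$. Call component $i$ \emph{compatible} if $|\sigma_i^2-1|\le\gamma$.

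\begin{lemma}[Screening]\label{lem:screen}
For every $\zeta=e^{-O(\theta\ell)}$ there is $\gamma_0=\Omega(1)$, at most $1/9$, with the following property. If $\gamma\le\gamma_0$, one can construct at cost $n^{O(\theta)}$ a rule $b:\R^d\to\{0,1\}$ such that, with probability $0.99$,
\[
P_j\bigl(b(Y^+)=0\bigr)\le\zeta,\qquad\sum_{i\text{ incompatible}}\pi_iP_i\bigl(b(Y^+)=1\bigr)\le\zeta .
\]
\end{lemma}

\begin{lemma}[Pruning]\label{lem:prune}
For every $L$ with $\ell\le L=O(\ell)$, Step 1 can be run at cost $n^{O(\theta)}$ so that $\dim W_t\le n^{O(\theta)}$ and, with probability $0.9$, $\dist(G_t,W_t)\le2^{-L-1}$ for all $t\le L$.
\end{lemma}
\proofsketch{By \eqref{eq:mehler}, each compatible component contributes a positive semidefinite form to $\widehat T$, with few large eigenvalues. A discarded direction is therefore nearly orthogonal to $G_t$.}

\begin{lemma}[Square roots]\label{lem:root}
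For a suitable $L=O(\ell)$, Steps 1 and 2 produce a block of degree at most $4L$ and dimension $n^{O(\theta)}$, which represents $j$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Suppose that $\widehat p$ satisfies the conclusion of Lemma~\ref{lem:fit} with $\beta=1/6$ for $n^{O(1)}$ such blocks. Suppose that one of these blocks is built from an $H$-start for $j$ and represents $j$. Then at cost $n^{O(\theta)}$ one can draw a pair that is an $H_0$-start for $j$ with probability at least $n^{-6}/2$. Here $H_0=\kappa^{O(1)}$ does not depend on $H$.
\end{lemma}
\proofsketch{The relative entropy of $p_j$ with respect to $\widehat p$ is at most $4\ell$, however large the blocks are. After smoothing, the scores of the two densities are therefore close. Regressing the smoothed $\log\widehat p$ on quadratics near an observation gives the new start.}

\section{Conclusion}
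The spectral exponent separates the profiles for which Gaussian mixtures can be learned in polynomial time from those for which SQ algorithms cannot do so. Exact low rank is not needed, since any power-law decay suffices. Low rank is also not enough: the polynomial cost per iteration achieved in \cite{pkk,zmxs} cannot be turned into a polynomial worst-case SQ guarantee once $R\gg\log n$ at constant signal strength.

Our results have several limits. The exponents are large, the analysis uses exact arithmetic, and we have not tested the method numerically. Without separation, the output is not itself a Gaussian mixture. The lower bound concerns inverse-polynomial accuracy and SQ algorithms, whereas PMM also uses individual observations. Finally, for unbounded condition numbers, there remains a gap between the exponents $\Omega(\theta)$ and $\operatorname{poly}(\theta)$.

\begin{thebibliography}{99}\small
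\bibitem{as} M.~Abramowitz and I.~Stegun. \emph{Handbook of Mathematical Functions}. 1964.
\bibitem{ashtiani} H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian and Y.~Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. NeurIPS, 2018.
\bibitem{bs} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. FOCS, 2010.
\bibitem{cqw} Y.~Cao, H.~Qi and H.~Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{cgkms} P.~Chandra, A.~Garg, N.~Kayal, K.~Mittal and T.~Sinha. Learning arithmetic formulas in the presence of noise. arXiv:2311.07284.
\bibitem{ck} S.~Chen and A.~Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
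\bibitem{dk} I.~Diakonikolas and D.~Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS, 2025.
\bibitem{dkpz} I.~Diakonikolas, D.~Kane, T.~Pittas and N.~Zarifis. SQ lower bounds for learning mixtures of separated and bounded covariance Gaussians. COLT, 2023.
\bibitem{dks} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{th} Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\bibitem{dv} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{gkl} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. COLT, 2025.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge, 1997.
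\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{ll} J.~Li and A.~Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem{mv} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.
\bibitem{pearson} K.~Pearson. Contributions to the mathematical theory of evolution. \emph{Phil. Trans. R. Soc. A} 185, 1894.
\bibitem{pkk} J.~Pereira, J.~Kileel and T.~Kolda. Tensor moments of Gaussian mixture models: theory and applications. arXiv:2202.06930.
\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge, 1995.
\bibitem{schm} K.~Schm\"udgen. \emph{The Moment Problem}. Springer, 2017.
\bibitem{sec} M.~Soltanolkotabi, E.~Elhamifar and E.~Cand\`es. Robust subspace clustering. \emph{Ann. Statist.} 42, 2014.
\bibitem{tb} M.~Tipping and C.~Bishop. Mixtures of probabilistic principal component analyzers. \emph{Neural Comput.} 11, 1999.
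\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{zmxs} L.~Zhang, O.~Mickelin, S.~Xu and A.~Singer. Diagonally-weighted generalized method of moments estimation for Gaussian mixture modeling. arXiv:2507.20459.
\end{thebibliography}

\appendix
\section{Supporting proofs for model specifications and preliminaries}\label{app:A}

\begin{proof}[Exponents in Table~\ref{tab}]
Let $f(\theta)=-\sum_k\log(1-\rho_k^\theta)$, so that \eqref{eq:theta} reads $f(\theta)\le\theta\ell$. If $\lambda_1\le1$, then $\sum\rho_k^\theta\le f(\theta)\le2\sum\rho_k^\theta$. In the first four rows this gives, respectively,
\[
\theta=1,\qquad\theta\le\max(4,2/a),\qquad\theta\le\max(2,1/a),\qquad\theta\asymp\log(2+R/\ell).
\]
In the last row, $f(\theta)\le R\log(1+\Lambda)$. Conversely, $f(\theta)\ge R\max\{2^{-\theta},\log((1+\Lambda)/\theta)\}$, so \eqref{eq:theta} implies $R\log(1+\Lambda)\le\theta\ell(1+2^\theta\log\theta)$.
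\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The recursion follows by applying $z\cdot\nabla$ to the generating function. The adjoint of multiplication by $z_k$ is $\partial_k$. Hence
\[
\|\ip mzF\|^2=|m|^2\|F\|^2+\|m\cdot\nabla F\|^2\le t|m|^2\|F\|^2 .
\]
Let $B$ be multiplication by $z^\top Ez$, and let $\beta_s$ be its norm on degree $s$, with $\beta_s=0$ for $s<0$. Since $B^*B-BB^*=2\|E\|_F^2+4z^\top E^2\nabla$, we have $\beta_s^2\le\beta_{s-2}^2+2\|E\|_F^2+4s\|E\|_\op^2$. Summing gives $\beta_{t-2}^2\le t\|E\|_F^2+2t^2\|E\|_\op^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Evaluate the polynomials at $N_1$ Gaussian points. In a true orthonormal basis of the span, each entry of the empirical Gram matrix has variance at most $9^t/N_1$ by \eqref{eq:hyper}. For $N_1\ge4M^29^t/\delta^3$, the empirical and true quadratic forms therefore agree on the whole span within a factor $1\pm\delta/2$, with probability $1-\delta$. Orthonormalize with respect to the empirical form and divide by $\sqrt{1+\delta/2}$. For the norm $\|\cdot\|$, use complex points and \eqref{eq:fock}.
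\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
On the set of $A\succeq\beta I/M$ with trace one, the function $J(A)=\EX\log(\ip AN/\Tr N)$ takes values in $[\log(\beta/M),0]$. Its gradient $\Gamma=\EX[N/\ip AN]$ is a mean of matrices of norm at most $M/\beta$, and $\ip A\Gamma=1$.

Start from $I/M$. At each iteration, estimate $\Gamma$ within $\beta$ in operator norm from fresh draws. If the top eigenvalue of the estimate is at most $1+5\beta$, stop. Otherwise let $u$ be its top eigenvector and put $A'=(1-\beta)uu^\top+\beta I/M$. The variable $X=\ip{A'-A}N/\ip AN$ lies in $[-1,M/\beta]$, and $\EX X\ge(1-\beta)(1+4\beta)-1\ge\beta$. Move to $A+h(A'-A)$ with $h=\beta^3/(2M^2)$. Since $\log(1+hX)\ge hX-h^2X^2$, this increases $J$ by at least $\beta^4/(4M^2)$. Thus polynomially many iterations suffice.
\end{proof}

\section{Supporting proofs for computational complexity and statistical properties}

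\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Translate so that $c=0$ and put $v=1+\tau^2$. Draw $N_0=\lceil10^3K/\zeta\rceil$ independent copies $y_k$ of $Y^+$, called anchors. Set $b(y)=1$ if and only if
\begin{equation}\label{eq:screen}
\bigl||y|^2-vd\bigr|\le\gamma d/10\qquad\text{and}\qquad\ip y{y_k}\le\gamma\sqrt d\,|y_k|/100\ \text{ for all }k .
\end{equation}
By \eqref{eq:theta}, $\sum\rho_k^\theta\le\theta\ell$. For small enough $\gamma_0$ we therefore have
\[
\frac1d\sum_k\lambda_k\le\kappa\Bigl(\frac{\theta\ell}d\Bigr)^{1/\theta}\le2\kappa\gamma^2\le\frac\gamma{100},\qquad\gamma^2d=\ell\gamma^{2-2\theta}\ge\ell\gamma_0^{-\theta}\ge\frac{\theta\ell}{\gamma_0}.
\]
Under component $i$, $Y^+\sim\cN(\mu_i,C_i)$ with $C_i=\Sigma_i+\tau^2I$. Call an event \emph{rare} if its probability is $O(e^{-\Omega(\gamma^2d)})$, with constants independent of $\gamma_0$. We use the usual tail bounds for linear and quadratic forms in Gaussian vectors.

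For component $j$ we have $|\mu_j|^2\le H\ell\le\gamma^2d/200^2$, $\|C_j\|_\op=O(1)$ and $|\Tr C_j-vd|\le\gamma d/30$. The last bound uses $n^{-2}\le\gamma/100$. So the failure of each inequality in \eqref{eq:screen} is rare.

An incompatible component $i$ falls into one of three cases.
\begin{itemize}
\item If $\sigma_i^2>1+\gamma$, then $C_i\succeq(v+\gamma)I$, so $|Y^+|^2$ stochastically dominates $(v+\gamma)\chi_d^2$. Passing the first test is rare.
\item If $\sigma_i^2<1-\gamma$, then $\|C_i\|_\op=O(1)$ and $\Tr C_i\le(v-0.99\gamma)d$. When $|\mu_i|^2\le\gamma d/2$, passing the first test is again rare.
\item Suppose $\sigma_i^2<1-\gamma$ and $|\mu_i|^2>\gamma d/2$, and let $y_k$ be an anchor from component $i$. Outside a rare event, $\ip{Y^+}{y_k}\ge|\mu_i|^2/2$ and $|y_k|\le|\mu_i|+2\sqrt d$. Their ratio is at least $\gamma\sqrt d/12$, so the second test fails.
\end{itemize}
The probability that an observation comes from a component without an anchor is $\sum_i\pi_i(1-\pi_i)^{N_0}\le K/N_0$. Averaged over the anchors, both quantities in the lemma are thus at most $K/N_0+O(N_0e^{-\Omega(\theta\ell/\gamma_0)})$. This is at most $\zeta/200$ for a suitable $\gamma_0$. Markov's inequality completes the proof.
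\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
If $\gamma>\gamma_0$, then $d<\ell\gamma_0^{-2\theta}$ and $\binom{d+L}L\le(e(1+\gamma_0^{-2\theta}))^L=n^{O(\theta)}$, so there is nothing to prove. Assume $\gamma\le\gamma_0$, and fix a stage $t$ and the outcome of the earlier stages. We will take $\eta=e^{-O(\ell)}$. All sample sizes are $n^{O(\theta)}$ and large enough that each estimate below fails with probability at most $1/n$.

\emph{The features measure $G_t$.} Under component $j$, the vector $Z=Z(Y^+,\xi_1)$ satisfies $\EX e^{z^\top Z}=\exp(\ip mz+z^\top Ez/2)$. Hence $\EX_jF_u(Z)=\ip{F_u}{G_t}$.

We claim that $\EX_j|F_u(Z)|^2\le B$ for unit $u$, where $1\le B=e^{O(\ell)}$ does not depend on $\eta$. If $Y$ had density $q=\cN(c,S)$, then $Z$ would be distributed as $B'(g+i\xi)$ with $\|B'\|_\op^2\le2$. By \eqref{eq:fock}, the second moment would be at most $4^t$. For $s=1/(4\kappa)$, Gaussian integration in an eigenbasis of $E$, with eigenvalues $e_k$, gives
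\[
\EX_q(p_j/q)^{1+s}=\prod_k(1+e_k)^{-s/2}(1-se_k)^{-1/2}\exp\frac{s(1+s)m_k^2}{2(1-se_k)}=e^{O(\ell)}.
\]
The last step uses \eqref{eq:white} and the cancellation of the terms linear in $e_k$. H\"older's inequality and \eqref{eq:hyper} now prove the claim.

For large $N_1$, the vector $\Phi$ is within $\eta$, in mean square norm under component $j$, of its expectation over the seeds. Thus for all unit $u$,
\begin{equation}\label{eq:measure}
|\EX_ju^\top\Phi-\ip{F_u}{G_t}|\le\eta,\qquad\EX_j(u^\top\Phi)^2\le4B .
\end{equation}
Here and below, features without an argument are evaluated at $Y^+$.

\emph{The weights barely affect component $j$.} Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:bounded}
\EX[\Psi\Psi^\top]\preceq2M_0I,\qquad|\Psi|^2\le6MM_0\ \text{ everywhere},
\end{equation}
where the expectation is under the whole mixture. Also $\EX_j(1-a)\le\EX_j\Phi^\top A\Phi/M_0\le4B/M_0$. Take $M_0=32B^2/\eta^2$ and $\zeta\le\eta^2/(8B)$. Then $\EX_j(1-ab)^2\le\eta^2/(4B)$, so Cauchy--Schwarz and \eqref{eq:measure} give
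\begin{equation}\label{eq:visible}
|\EX_ju^\top\Psi-\ip{F_u}{G_t}|\le2\eta .
\end{equation}

\emph{There are few large eigenvalues.} Let $i$ be compatible and let $s_k$ be the eigenvalues of $\Sigma_i$ in decreasing order. The two views have covariance $\Sigma_i+\tau^2I$ and cross-covariance $\Sigma_i-\tau^2I$. After whitening, \eqref{eq:mehler} applies with $\bar\rho_k=(s_k-\tau^2)/(s_k+\tau^2)\ge0$. Thus $T_i=\EX_i[\Psi(Y^+)\Psi(Y^-)^\top]$ satisfies
\begin{equation}\label{eq:positive}
u^\top T_iu\ge(\EX_iu^\top\Psi)^2 .
\end{equation}
Put $h=\max(3\gamma,\lambda_k)$. Then $s_k/\tau^2\le(1+3\gamma)(1+\lambda_k)\le1+3h$, and hence
\[
\bar\rho_k^{\,2}\le\Bigl(\frac{3h}{2+3h}\Bigr)^2\le\frac h{1+h}\le\max(3\gamma,\rho_k).
\]
Since $(3\gamma)^{4\theta}\le\gamma^{2\theta}=\ell/d$, condition \eqref{eq:theta} yields
\[
\sum_\alpha(\bar\rho^{\,\alpha})^{8\theta}=\prod_k(1-\bar\rho_k^{\,8\theta})^{-1}\le n^\theta(1-\ell/d)^{-d}\le n^{\theta+2}.
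\]
Put $\eta_1=\eta^2/n^3$ and $M_*=\lceil Kn^{\theta+2}(2M_0/\eta_1)^{8\theta}\rceil=n^{O(\theta)}$. Over all compatible $i$, at most $M_*$ pairs $(i,\alpha)$ have $\bar\rho^{\,\alpha}>\eta_1/(2M_0)$. The corresponding Hermite coefficients of $u^\top\Psi$ are linear in $u$, so they all vanish on a subspace of codimension at most $M_*$. On that subspace, \eqref{eq:mehler} and \eqref{eq:bounded} give
\[
u^\top Tu\le\eta_1|u|^2,\qquad\text{where }T=\sum_{i\text{ compatible}}\pi_iT_i .
\]
Therefore $T$ has at most $M_*$ eigenvalues above $\eta_1$.

\emph{Discarded directions are nearly orthogonal to $G_t$.} We have $M\le2d^2M_*$. Incompatible components contribute at most $6MM_0\zeta$ to the norm of $\EX\widehat T$. Choose $\zeta=e^{-O(\theta\ell)}$ so that this is at most $\eta_1/2$, and then take $\gamma_0$ from Lemma~\ref{lem:screen}. No earlier parameter depends on $\gamma_0$. Since $\Psi$ is bounded, a sample of size $n^{O(\theta)}$ gives $\|\widehat T-T\|_\op\le\eta_1$.

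A unit vector $u$ orthogonal to the retained eigenvectors then has $u^\top\widehat Tu\le2\eta_1$, so $u^\top Tu\le3\eta_1$. Component $j$ is compatible and heavy, so \eqref{eq:positive} and \eqref{eq:visible} give
\begin{equation}\label{eq:discard}
|\ip{F_u}{G_t}|\le4\eta .
\end{equation}

\emph{Errors accumulate slowly.} Let $\delta_t=\dist(G_t,W_t)$. Applying $\cD_t$ to the best approximations of $G_{t-1}$ and $G_{t-2}$ gives $F_u\in W_t^+$ with
\[
\|F_u-G_t\|\le\delta^+:=k_t\max(\delta_{t-1},\delta_{t-2}).
\]
Let $u'$ be the discarded part of $u$. The Gram matrix of the $F_k$ is within $\eta$ of $I$, so by \eqref{eq:discard},
\[
|u'|^2\le\ip{F_{u'}}{F_u}+\eta|u'||u|\le|u'|\bigl(4\eta+\delta^++2\eta(\|G_t\|+\delta^+)\bigr).
\]
Hence $\delta_t\le\delta^++|u'|\le3\delta^++\eta(4+2\|G_t\|)$. By \eqref{eq:growth}, $\delta_t\le e^{O(\ell)}\eta$ for $t\le L$, with a constant independent of $\eta$. A suitable $\eta=e^{-O(\ell)}$ makes this at most $2^{-L-1}$.

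Finally, the values of a basis of $W_t$ at a point are obtained from those of $W_{t-1}$ and $W_{t-2}$ by one matrix multiplication. No polynomial is expanded into monomials, and every evaluation costs $n^{O(\theta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
In the error bounds of this proof, implied constants do not depend on $L$. Let $r_s$ be the density of $\cN(sm,I+s^2E)$ relative to $\cN(0,I)$. We must show that $\dist(\sqrt{r_1},\cV)\le n^{-20}$ in the norm $\|\cdot\|_2$.

\emph{Approximating $r_s$ for small $s$.} By Lemma~\ref{lem:prune} and \eqref{eq:fock}, with probability $0.8$ there are $u_t\in\cU$ of degree at most $t$ such that $\|u_t-\cH G_t\|_2\le2^{-L}$ for all $t\le L$. Put $u_t=0$ for $t>L$ and $s_0=1/(80\kappa)$, and define
\[
\widehat r_s=\sum_ts^tu_t\in\cU,\qquad\Delta=\sum_ts_0^t|u_t-\cH G_t|,\qquad\bar r=\Delta+\sum_ts_0^t|\cH G_t| .
\]
For $0\le s\le s_0$ we have $r_s=\sum_ts^t\cH G_t$. So $|r_s-\widehat r_s|\le\Delta$, and both $|r_s|$ and $|\widehat r_s|$ are at most $\bar r$. Since $14\sqrt7\kappa s_0\le1/2$, the bounds \eqref{eq:hyper} and \eqref{eq:growth} give
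\[
\|\Delta\|_8\le3\cdot2^{-L}e^{2H\ell},\qquad\|\bar r\|_8\le5e^{2H\ell}.
\]

\emph{A four-point identity.} We have $\alpha_++\alpha_-=\alpha_+^2+\alpha_-^2=1/4$. Checking constant, linear and quadratic terms separately, every quadratic polynomial $f$ satisfies
\[
\sum_{k=1}^4f(x_k)=\tfrac12f(x)+\tfrac74\bigl(f(g)+f(-g)\bigr).
\]
Taking $f=\log r_s$ gives
\begin{equation}\label{eq:four}
\sqrt{r_s(x)}=\bigl(r_s(g)r_s(-g)\bigr)^{-7/4}\prod_{k=1}^4r_s(x_k).
\end{equation}
For $s\le s_0$,
\[
\log\bigl(r_s(g)r_s(-g)\bigr)\ge s^2(g^\top Eg-\Tr E)-2|Eg|^2-2|m|^2 .
\]
By \eqref{eq:white}, with probability $0.9$ over $g$ the prefactor in \eqref{eq:four} is at most $e^{O(\ell)}$ for all these $s$.

Replacing $r_s$ by $\widehat r_s$ changes the product by at most $\sum_k\Delta(x_k)\prod_{l\ne k}\bar r(x_l)$. If $x$ is standard Gaussian, so is each $x_k$. By H\"older's inequality, this bound has $L^2$ norm at most $4\|\Delta\|_8\|\bar r\|_8^3$ jointly in $(x,g)$. Apply Markov's inequality in $g$. With probability at least $0.6$ overall,
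\begin{equation}\label{eq:smalls}
\dist(\sqrt{r_s},\cV)\le2^{-L}e^{O(\ell)}\qquad\text{for all }0\le s\le s_0 .
\end{equation}

\emph{Continuation to $s=1$.} Consider complex $s$ in the sector $|\arg s|<\pi/4$, $|s|^2<1+1/(4\kappa)$. By \eqref{eq:white}, the numbers $w_k=1+s^2e_k$ have real part at least $1/(4\kappa)$. The Gaussian formula for $\sqrt{r_s}$ extends holomorphically, and direct integration gives
\[
\|\sqrt{r_s}\|_2^2=\prod_k\Bigl(\frac{|w_k|}{\re w_k}\Bigr)^{1/2}\exp\frac{(m_k\im s)^2}{2\re w_k}\le e^{O(\|E\|_F^2+|m|^2)}=e^{O(\ell)}.
\]
So $s\mapsto\sqrt{r_s}$ is a bounded holomorphic $L^2$-valued map, and $\log\dist(\sqrt{r_s},\cV\otimes\mathbb C)$ is subharmonic. The two-constants theorem \cite{ransford} bounds its value at $1$ by the average of its boundary bounds against harmonic measure. With \eqref{eq:smalls} this gives
\[
\dist(\sqrt{r_1},\cV)\le2^{-\omega L}e^{O(\ell)},
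\]
where $\omega$ is the harmonic measure at $1$ of the slit $[0,s_0]$ in the slit sector.

At the point $2s_0$, this harmonic measure is at least an absolute constant, by scaling and monotonicity in the domain. The points $2s_0$ and $1$ are joined along the real axis by $O(\log\kappa)$ steps, each of length at most half the distance to the boundary. Harnack's inequality gives $\omega\ge\kappa^{-O(1)}$. A suitable $L=O(\ell)$ therefore makes the distance at most $n^{-20}$. Finally, $\dim\cV\le1+(\dim\cU)^4=n^{O(\theta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $(q,\cV)$ be the representing block and let $f$ be the orthogonal projection of $\sqrt{p_j/q}$ onto $\cV$. Its coefficient vector has squared norm at most $(1-n^{-20})^{-1}$. Lemma~\ref{lem:fit} gives $\EX[f^2q/\widehat p]\le4$, so $\EX_j[f^2q/\widehat p]\le4n^3$.

The event $f^2q<p_j/4$ has $P_j$-probability at most $4n^{-40}$. On it we use $\widehat p\ge q/(12M)$, where $M$ is the total dimension; this holds because $1\in\cV$ and $A\succeq I/(6M)$. The $L^2(P_j)$ norm of $\log(12Mp_j/q)$ is $O(\theta\ell)\le n$ by \eqref{eq:white}. Using Jensen's inequality off the event and Cauchy--Schwarz on it,
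\[
\EX_j\log(p_j/\widehat p)\le\log(1+16n^3)+1\le4\ell .
\]
Normalizing $\widehat p$ only decreases the left side and does not change its score, so we may assume $\KL(p_j\|\widehat p)\le4\ell$.

Let a subscript $s$ denote convolution with $\cN(0,sI)$, and put $e=\nabla\log\widehat p_s-\nabla\log p_{j,s}$. The relative de Bruijn identity \cite{verdu} states that
\[
\frac d{ds}\KL(p_{j,s}\|\widehat p_s)=-\frac12\int|e|^2p_{j,s}.
\]
Draw $s$ uniformly from $[1,2]$. Then $\EX_s\int|e|^2p_{j,s}\le8\ell$.

Draw two observations and add independent $\cN(0,(s-1)I)$ noise to them, obtaining $y$ and $y'$. With probability at least $n^{-6}$ both come from component $j$; condition on this event. Then $y+g$ has density $p_{j,s}$. With $\Gamma=(\Sigma_j+sI)^{-1}$, Gaussian integration by parts gives
\begin{align*}
\widehat\Gamma&:=-\EX_g\bigl[(gg^\top-I)\log\widehat p_s(y+g)\bigr]=\Gamma-\EX_g[e(y+g)g^\top],\\
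\widehat u&:=\EX_g\bigl[g\log\widehat p_s(y'+g)\bigr]=-\Gamma(y'-\mu_j)+\EX_ge(y'+g).
\end{align*}
By Bessel's inequality, each of the two error terms has expected squared norm at most $8\ell$, in the Frobenius and Euclidean norms respectively. Clip the eigenvalues of $\widehat\Gamma$ to $[1/(2\kappa+2),1]$ and let $\widehat S$ be the inverse. Then $\EX\|\widehat S-\Gamma^{-1}\|_F^2\le\kappa^{O(1)}\ell$. Put $\widehat c=y'+\widehat S\widehat u$, so that
\[
\widehat c-\mu_j=(I-\widehat S\Gamma)(y'-\mu_j)+\widehat S\,\EX_ge(y'+g).
\]
Given $s$, the matrix $\widehat S$ is independent of $y'$, so $\EX|\widehat c-\mu_j|^2\le\kappa^{O(1)}\ell$. By Markov's inequality, $(\widehat c,\widehat S-sI)$ is an $H_0$-start with conditional probability $3/4$, where $H_0=\kappa^{O(1)}$ is independent of $H$. The argument is unaffected by errors of norm at most one in $\widehat\Gamma$ and $\widehat u$, if they are computed with independent randomness.

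It remains to compute these two quantities. At any point, $\widehat p_s$ is a sum of explicit Gaussian densities times Gaussian expectations of nonnegative polynomials of degree at most $8L$. By the second inequality in \eqref{eq:hyper}, Monte Carlo averaging evaluates it to relative error $n^{-10}$ at cost $n^{O(\theta)}$, with any inverse-polynomial failure probability. In the outer expectations, subtract an independent copy of the logarithm and discard the exponentially rare draws with $|g|>n$. By the Gaussian Poincar\'e inequality, the variance in $g$ of the logarithm is at most $\EX_g|\nabla\log\widehat p_s(y+g)|^2$, whose mean is $O(d+\ell)$. So $n^{O(1)}$ draws give the required accuracy with probability $0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first obtain cost $n^{\theta\kappa^{O(1)}}$, with success probability $0.95$.

\emph{Scales.} If $Y,Y'$ both come from component $j$, then $|Y-Y'|^2/\sigma_j^2\in[n^{-1},n^3]$ with probability at least $1/2$. Draw $n^7$ pairs and list all values $\sigma^2=|Y-Y'|^2(1+n^{-2})^k$ with $|k|\le n^3$. Except with exponentially small probability, the list contains a correct scale for every heavy component. We perform the following run for each listed scale, with every subroutine capped at its stated cost.

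\emph{Noise levels.} Add noise of variance $s=2^k\sigma^2$ for $k=\lceil3\log_2n\rceil,\dots,0$, and finally take $s=0$. Adding noise preserves Model~\ref{model}. If $\sigma$ is correct for $j$, then $\sqrt{\sigma^2+s}$ is correct at level $s$. We may assume $H_0\ge1$, and we put $H=4H_0$.

At the first level, $(Y,(\sigma^2+s)I)$, with $Y$ an original observation, is an $H$-start for $j$ with probability at least $\pi_j/2$. Begin with $n^7$ such candidates. At each level, run Steps 1 and 2 independently $n$ times per candidate. Then fit \eqref{eq:phat} and draw $n^7$ new candidates by Lemma~\ref{lem:refine}. To pass from level $s$ to the next level $s'$, subtract $(s-s')I$ from each matrix. Since $\sigma^2+s\le2(\sigma^2+s')$, an $H_0$-start becomes an $H$-start.

By Lemmas~\ref{lem:root} and~\ref{lem:refine}, each level fails for a given heavy component with probability at most $n^{-2}$. There are $O(\ell)$ levels. A union bound shows that the blocks at level $0$, pooled over all scales, represent every heavy component. Lemma~\ref{lem:orth} holds for arbitrary polynomials, so blocks built from wrong candidates are also correctly normalized.

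\emph{Final fit.} Fit \eqref{eq:phat} to the pooled blocks with $\beta=n^{-4}$. Let $p^*=\sum_{j\text{ heavy}}\pi_jf_j^2q_j$, with the projections $f_j$ used above. Then $\int|p-p^*|\le2n^{-2}$, and Lemma~\ref{lem:fit} gives $\int pp^*/\widehat p\le1+n^{-2}$. The function $h=\sqrt{pp^*}$ lies between $p$ and $p^*$. Therefore
\[
\Bigl(\int|h-\widehat p|\Bigr)^2\le\int\frac{(h-\widehat p)^2}{\widehat p}\le(1+n^{-2})-2(1-2n^{-2})+1=5n^{-2},
\]
and $\int|\widehat p-p|\le3/n$. Let $\bar q$ be the average of the Gaussian densities of the blocks. By \eqref{eq:hyper}, $\EX_{\bar q}(\widehat p/\bar q)^2\le n^{O(1)}$. Rejection sampling from $\bar q$, with the ratio clipped at $n^{O(1)}$, therefore gives a sampler with error $O(1/n)$.

\emph{Removing the dependence on $\kappa$.} From here on constants are absolute, and $n,\theta$ are those in the statement. Let $R$ be the number of $k$ with $\rho_k^\theta\ge1/e$. By \eqref{eq:theta}, $R\le3\theta\ell$. For $k>R$ we have $\lambda_k<\theta$. By the first part, mixtures with profile $(\lambda_{R+1},\dots,\lambda_d,0,\dots,0)$ and any size parameter $n'\ge n$ are learned at cost $(n')^D$, where $1\le D\le(2\theta)^{O(1)}$.

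Put $s=1/(8D)$ and $Z=(\theta/s)^Rn^\theta=n^{O(\theta\log2\theta)}$. Since $1-\rho^\theta\le(\theta/s)(1-\rho^s)$, we have $\sum_{\alpha\in\mathbb N^R}(\rho^\alpha)^s\le Z$. Let $\mathcal I$ be the set of $\alpha\in\mathbb N^R$ with $\rho^\alpha\ge(2nZ)^{-16D}$. Then
\[
|\mathcal I|\le(2nZ)^2Z,\qquad\sum_{\alpha\notin\mathcal I}\rho^\alpha\le(2nZ)^{-16D(1-s)}Z\le(2nZ)^{-13D}.
\]
The Richter--Tchakaloff theorem \cite{schm} states that the integrals of $M$ integrable functions can be matched by a positive measure with at most $M$ atoms. Apply it to $\cN(0,I_R)$, the functions $h_\alpha$ with $\alpha\in\mathcal I$, and the function $\sum_{\alpha\notin\mathcal I}\rho^\alpha h_\alpha^2$. Since $h_0=1$, the result is a probability measure $\nu$.

In each component, replace the Gaussian law of the $R$ leading latent factors by $\nu$. By the Hermite expansion, the $\chi^2$ divergence of the new component from the old one is at most
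\[
\sum_{\alpha\ne0}\rho^\alpha(\EX_\nu h_\alpha)^2\le\EX_\nu\sum_{\alpha\notin\mathcal I}\rho^\alpha h_\alpha^2\le(2nZ)^{-13D}.
\]
The resulting law is a mixture of at most $n'=(2nZ)^3$ Gaussians with the shortened profile. It is within total variation distance $(n')^{-2D}$ of $p$. The algorithm of the first part uses at most $(n')^D$ observations, so running it on $p$ instead changes its success probability by at most $(n')^{-D}<0.05$. Its cost is $n^{(2\theta)^{O(1)}}$. The measure $\nu$ is used only in the analysis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The family.} Let $\nu$ be the Gauss--Hermite measure on the $k$ zeros of $h_k$. We use the following classical facts \cite{as}. It is symmetric and matches the Gaussian moments of order less than $2k$. Its even moments are at most the Gaussian ones, and the deficit at order $2k$ is $k!$. Also $|h_t(x)|\le1.09e^{x^2/4}$. Hence $a_t=\EX_\nu h_t$ vanishes for $0<t<2k$, and $|a_t|\le1.09\sqrt2<2$ for all $t$.

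For $w\in\R^d$ with $ww^\top\preceq\diag(\rho)$, let $P_w$ be the law of $wX+(I-ww^\top)^{1/2}g$, where $X\sim\nu$. In particular, $P_0=\cN(0,I)$. After multiplication by $(I+\diag\lambda)^{1/2}$, the law $P_w$ is a mixture of $k$ Gaussians whose common covariance lies between $I$ and $I+\diag\lambda$. It therefore belongs to Model~\ref{model} with $\sigma_j=1$. With $D_w=dP_w/dP_0-1$, the Hermite expansion gives
\begin{equation}\label{eq:corr}
|\ip{D_w}{D_{w'}}|=\Bigl|\sum_{t\ge2k}a_t^2\ip w{w'}^t\Bigr|\le4n\ip w{w'}^{2k},
\end{equation}
because $|\ip w{w'}|\le\rho_1\le1-1/n$.

\emph{Distance from $P_0$.} We claim that
\begin{equation}\label{eq:far}
\TV(P_w,P_0)\ge|w|^{128k}/(40k).
\end{equation}
Project onto the direction of $w$. The moments of order $2k$ differ by $|w|^{2k}k!$, and those of order $4k$ are at most $(4k)^{2k}$. Cauchy--Schwarz gives $\TV\ge|w|^{4k}(4e)^{-2k}/4$, which implies \eqref{eq:far} when $|w|^2\le1/2$.

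For $|w|^2>1/2$, let $\phi$ be the standard normal density and put $\psi=h_k^2\phi$. Then $\EX_\nu\psi=0$, whereas
\[
\int\psi\phi=\binom{2k}k\frac{4^{-k}}{2\sqrt\pi}\ge\frac1{4\sqrt{\pi k}} .
\]
The Fourier transform of the density $\psi$ is $e^{-u^2/2}L_k(u^2)$, where the Laguerre polynomial satisfies $|L_k(u^2)|\le e^{2\sqrt k|u|}$. The transform is thus at most $1$ in absolute value, and at most $e^{-u^2/4}$ for $|u|\ge8\sqrt k$. By Fourier inversion, some $|u|\le8\sqrt k$ satisfies $|\EX_\nu e^{iuX}-e^{-u^2/2}|\ge1/(20k)$. At frequency $u/|w|$, the characteristic functions of the two projected laws then differ by at least $\exp(-32k(|w|^{-2}-1))/(20k)$. This proves \eqref{eq:far}.

\emph{The prior.} The theorem is trivial if $\theta<10$, so assume $\theta\ge10$. Put $m=\theta\ell$, $x_j=\theta\log(1/\rho_j)$ and $f(x)=-\log(1-e^{-x})$. The $x_j$ are nondecreasing and at least $\theta/n$. By minimality of $\theta$, $\sum_jf(x_j)=m$. We construct $k\le n^2$ and a random admissible $w$ such that, for an independent copy $w'$,
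\begin{equation}\label{eq:prior}
k\log|w|^{-2}\le12\ell,\qquad\EX\ip w{w'}^{4k}\le4e^{-m/25}.
\end{equation}

\emph{Case 1: some index $R\ge m$ has $x_R\le1+2\log(R/m)$.} Take $k=\lceil m/x_R\rceil$, and take $w$ uniform on the sphere of radius $\sqrt{\rho_R}$ in the first $R$ coordinates. Then $k\log|w|^{-2}\le\ell+x_R/\theta\le4\ell$, and
\[
\EX\ip w{w'}^{4k}\le\prod_{i=0}^{2k-1}\frac{1+2i}{R+2i}.
\]
Put $k_0=m/(1+2\log(R/m))$, so that $k_0\le\min(k,m)$. Each factor with $i\le k_0/8$ is at most $m/(2R)$. The product is therefore at most $(2R/m)^{-k_0/8}\le e^{-m/16}$.

\emph{Case 2: there is no such index.} For $x\ge1$ we have $f(x)\le0.46e^{1-x}$, so
\[
\sum_{j\ge m}f(x_j)\le0.46\sum_{j\ge m}(m/j)^2\le0.46(m+1)\le0.51m .
\]
Also $f(x)\le\log(1+1/x)$. Thus the indices $j<m$ with $x_j>10$ contribute at most $m/10$, and $f(x_1)\le\ell\le m/10$. The set $J=\{j:2\le j<m,\ x_j\le10\}$ therefore satisfies $\sum_{j\in J}\log(1+1/x_j)\ge m/4$. In particular, $x_1\le10$.

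Take $k=\lceil m/x_1\rceil$. Let $u$ have independent coordinates $u_j\sim\cN(0,1/x_j)$ for $j\in J$, and zero coordinates elsewhere. Condition on $|u|^2\le4k$ and $\sum_Jx_ju_j^2\le4m$, an event of probability at least $1/2$ by Markov's inequality. With $\mathbf e_1$ the first coordinate vector, put
\[
v=\frac{\sqrt k\,\mathbf e_1+u}{\sqrt{k+|u|^2}},\qquad w=\Bigl(\sum_{j\in J\cup\{1\}}v_j^2/\rho_j\Bigr)^{-1/2}v .
\]
Then $ww^\top\preceq\diag(\rho)$. On these coordinates $x_j/\theta\le1$, so $1/\rho_j-1\le2x_j/\theta$. Hence $k\log|w|^{-2}\le2(kx_1+4m)/\theta\le12\ell$. Lagrange's identity gives
\[
1-\ip v{v'}^2\ge\frac{k|u-u'|^2}{(k+|u|^2)(k+|u'|^2)}\ge\frac{|u-u'|^2}{25k}.
\]
Removing the conditioning at the cost of a factor $4$,
\[
\EX\ip w{w'}^{4k}\le4\,\EX e^{-2|u-u'|^2/25}=4\prod_{j\in J}\Bigl(1+\frac8{25x_j}\Bigr)^{-1/2}\le4\prod_{j\in J}\Bigl(1+\frac1{x_j}\Bigr)^{-4/25}\le4e^{-m/25}.
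\]
This proves \eqref{eq:prior}.

\emph{Queries.} By \eqref{eq:far} and \eqref{eq:prior}, $\TV(P_w,P_0)>2n^{-C}$ for an absolute $C$. For any query $\varphi$, Cauchy--Schwarz, \eqref{eq:corr} and \eqref{eq:prior} give
\[
\EX_w\ip\varphi{D_w}^2\le\bigl(\EX_{w,w'}\ip{D_w}{D_{w'}}^2\bigr)^{1/2}\le\delta:=8n^{1-\theta/50}.
\]
Answer each query by its expectation under $P_0$. With probability $2/3$ the output is within $n^{-C}$ of $P_0$, and is then wrong for every $P_w$. These answers are all valid for $P_w$, except with probability $Q\delta/\iota^2$ over $w$. The algorithm fails on $P_w$ with probability at most $1/3$, so $Q\delta/\iota^2\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Constants here are absolute, and we may assume that $n$ is large. Let $\delta=n^{-C}$, and use Theorem~\ref{thm:main} to obtain $\int|\widehat p-p|\le\delta$. By Markov's inequality,
\[
P_j(p_i>\sqrt\delta\,p_j)\le\delta^{3/4}\quad(i\ne j),\qquad P_j(|\widehat p-p|>\sqrt\delta\,p_j)\le\sqrt\delta .
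\]
Put $\delta'=4n\sqrt\delta$. Then $|\log(\widehat p/\pi_jp_j)|\le\delta'$ outside a set $B_j$ with $P_j(B_j)\le\delta'$.

We use one elementary fact. In coordinates where $p_j$ is standard, a quadratic $f=a+b^\top x+x^\top Mx-\Tr M$ has $\|f\|_2^2=a^2+|b|^2+2\|M\|_F^2$. If this is small, then $\pi_jp_je^f$ is a weighted Gaussian density. Its three errors in the theorem, and the total variation distance of its normalization from $p_j$, are $O(\|f\|_2)$.

\emph{Candidates.} List scales $\sigma$ as before and draw $n^3$ observations $y$. For each pair $(\sigma,y)$, interpolate $\log\widehat p$ by a quadratic at the points $y+\sigma(\mathbf e_k+\mathbf e_l)$, $0\le k\le l\le d$, where $\mathbf e_0=0$. If the exponential of this quadratic is integrable, write it as $\widehat\pi\widehat q$ with $\widehat q$ a Gaussian density.

Suppose $y$ comes from component $j$ and $\sigma$ is correct for $j$. The shifts have Mahalanobis norm at most $2$, so by Cauchy--Schwarz each point lies in $B_j$ with probability at most $e^2\sqrt{\delta'}$. With probability at least $1/2$, none does and $|y-\mu_j|\le n^2\sigma$. In the variable $(\cdot-y)/\sigma$, the coefficients of $\log(\widehat\pi\widehat q/\pi_jp_j)$ are then $O(\delta')$. Its $L^2(P_j)$ norm is thus at most $n^{O(1)}\delta'$. With high probability every component has such a candidate.

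\emph{Selection.} Let $U=\{|\log(\widehat p/\widehat\pi\widehat q)|\le\delta^{1/4}\}$, and estimate $\widehat q(U)$ within $1/8$ by sampling. Keep a candidate if $\widehat\pi\ge1/(2n)$ and the estimate is at least $3/4$. For large $C$, the accurate candidates are kept.

Conversely, a kept candidate has $\widehat q(U)\ge1/2$, hence $\int_Up\ge1/(6n)$. So $P_j(U\setminus B_j)\ge1/(7n)$ for some $j$. On $U\setminus B_j$, the quadratic $f=\log(\widehat\pi\widehat q/\pi_jp_j)$ satisfies $|f|\le2\delta^{1/4}$. The Carbery--Wright inequality \cite{cw} states that a quadratic in a Gaussian vector obeys $\Pr(|f|\le u\|f\|_2)=O(\sqrt u)$. Thus $\|f\|_2=O(n^2\delta^{1/4})$, and the candidate is accurate for component $j$.

Kept candidates for the same component have Hellinger affinity near one, and those for different components have affinity near zero. The affinity of two Gaussians has a closed form, so we can return one candidate from each group.
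\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\sigma_j^2$ be the least eigenvalue of $\Sigma_j$. In Step 1, always prune, use the observed pair as $(Y^+,Y^-)$, and set $\tau=0$ and $b=1$. Then $T=\sum_i\pi_i(\EX_i\Psi)(\EX_i\Psi)^\top$ satisfies \eqref{eq:positive} term by term and has rank at most $K$. The proof of Lemma~\ref{lem:prune} therefore applies with $M_*=K$. Condition \eqref{eq:theta} is used nowhere else in the first part of the proof of Theorem~\ref{thm:main}. That argument, with independent noise added to the two members of each pair, gives cost $n^{\kappa^{O(1)}}$.
\end{proof}

\end{document}
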